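# Asymptotically Optimal Sequential Exploration with Dense Random Dependence: Bandits, Bluffs, and Information Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large field, one well may say very little about any other site, while the wells together say a great deal about all of them. Grouping targets into small clusters misses this kind of dependence. We solve the sequential exploration problem asymptotically in a model that has it. There are $N$ clusters, each a finite acyclic Markov decision process. Their outcomes depend on order-$N$ hidden normal factors, divided among finitely many regions, through known loadings drawn from a normal distribution. The discount rate per period is of order $1/N$. We assume that the log-likelihoods are smooth, Lipschitz and of limited positive curvature, and that every region is correlated with some outcome. For all but countably many ratios of clusters to factors, the optimal value per cluster converges to the value of a control problem for a single cluster that watches a Brownian signal. The signal's precision is tied to the drilling by a balance equation. At these ratios, a policy that updates its beliefs about the factors a bounded number of times comes within $\varepsilon N$ of optimal, and the limiting value has a dual form in which clusters rent the rig and trade information.

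*Subject classifications:* dynamic programming; bandit superprocesses; correlated arms; asymptotic optimality.

## 1. Introduction

An explorer with one rig and many dependent targets must decide where to drill, how long to tolerate losses in return for information, and when to quit. Brown and Smith (2013) approached this problem by grouping the targets into clusters. They treated the clusters as independent to obtain policies. To assess these policies, they told each cluster the results of all the others, as in the card game blind man's bluff. They concluded that the method needs most of the dependence to lie within clusters of manageable size. They also asked whether charging for information would allow smaller clusters, and what happens with several rigs.

This paper treats the case that their method leaves out. We keep the clusters, with their internal decisions and dependence, and add a dense layer of weak dependence among all of them. The correlation between any two clusters vanishes as the field grows, yet this layer can account for the entire value of the field.

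We also keep blind man's bluff, but play it in real time: each cluster is told what the others have revealed *so far*. With normally distributed loadings and under the regularity assumptions of §3.1, we show the following.

- **Beliefs.** On every possible drilling history, nearly every cluster's belief is at all times nearly normal. Its variance is described by one *information level* per region (Proposition 5.1).
- **Value.** The levels satisfy a balance equation: the information available in a region equals the total *leverage* of the results obtained. For all but countably many ratios of clusters to factors, the optimal value per cluster converges to the value of a one-cluster problem with this constraint (Theorem 3.1).
- **Policies and prices.** At these ratios, policies with a bounded number of stages approach the optimal value, also with $o(N)$ rigs. Pricing the constraint gives a formula for the limit in terms of ordinary one-cluster dynamic programs (§6.3).

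The main difficulty is the upper bound. A policy knows all the loadings and chooses one well at a time, so it could steer toward exceptional clusters for which a normal approximation fails. We show that there are too few of these on any history.

### 1.1. Literature Review

We draw on three lines of work. The first concerns sequential exploration and bandit superprocesses. Bickel and Smith (2006) solve small dependent problems exactly, and Martinelli et al. (2013) study heuristics for larger ones. For independent arms, Whittle's (1980) integral leads to bounds and approximations (Brown and Smith 2013, Hadfield-Menell and Russell 2015, Chawla et al. 2025). Fluid and Lagrangian relaxations are asymptotically exact, under suitable conditions, for many independent arms (Weber and Weiss 1990, Brown and Smith 2020) and for arms that share an exogenous signal (Brown and Zhang 2022). Here the signal is produced by the drilling itself.

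The second concerns adaptive sampling when the horizon is proportional to the dimension. Deshpande and Montanari (2012) determine the reward of a linear bandit up to constant factors. The closest exact result we know is that of Singhvi et al. (2026); see also Manikantan and Bhattacharjee (2026). They find the Bayes regret of a linear Gaussian bandit with fresh random candidates in each period, and show that greedy selection is asymptotically optimal. Our clusters persist, are used up, have their own controls and respond nonlinearly, and greedy selection can forfeit the whole value. Cui et al. (2019) use the nonrigorous replica method to bound what active learning can achieve on a fixed pool. We know of no earlier exact limit for a superprocess with this kind of dependence.

The third supplies our tools. Leave-one-out distributions are the basis of the cavity method (Talagrand 2011). The resulting fixed-point equations are well understood for *nonadaptive* generalized linear models (Barbier et al. 2019, Sáenz and Sur 2026). We also use Sudakov's (1978) observation that random projections are nearly normal, a variance calculation familiar from stochastic localization (Eldan 2013), and a description of Brownian stopping by measures in the spirit of Rost (1971).

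### 1.2. Outline

Section 2 gives an example, and §3 states the model and the main theorem. We study the one-cluster problem in §4 and beliefs in the full problem in §5. Section 6 proves the theorem and derives the prices.

## 2. A Motivating Example: A Field with No Useful Clusters

Let $\theta$ be standard normal in $\mathbb R^d$, with $d$ proportional to $N$. Target $i$ has a known loading $\xi_i$ drawn from $N(0,I/d)$, and is wet with probability $1/(1+\exp(-\xi_i\cdot\theta))$. A wet well pays $1$, a dry well pays $-1$, and each well costs an additional $\chi>0$.

Almost surely, $|\xi_i|\to1$ uniformly and $\max_{i\ne i'}|\xi_i\cdot\xi_{i'}|=O(\sqrt{\log N/N})$. Take any group of $o(\sqrt{N/\log N})$ targets, and any results from within it. In the direction of an undrilled member's loading, the log-likelihood of these results has slope $o(1)$. That member is therefore wet with probability $1/2+o(1)$, and drilling it loses money in expectation.

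So for every partition into groups of this size, the static and sequential heuristics of Brown and Smith quit without drilling. The myopic policy does too. We will see in §3.3 that, for small $\chi$, the optimal value grows linearly in $N$.

## 3. The Sequential Exploration Problem

### 3.1. The Basic Model

There are $N$ clusters and $m$ regions. Region $j$ has hidden factors $\theta^j\in\mathbb R^d$, and $\theta=(\theta^1,\dots,\theta^m)$ is standard normal. Cluster $i$ has the hidden score
$$z_i=(\xi_{i1}\cdot\theta^1,\dots,\xi_{im}\cdot\theta^m)\in\mathbb R^m .$$
The loadings $\xi_{ij}$ are independent $N(0,I_d/d)$ vectors, and the decision maker (DM) knows them from the start. We let $N\to\infty$ with $N/d\to\alpha\in(0,\infty)$. Everything else describing a cluster stays fixed.

A cluster's state records its history, so the states form a finite forest, of depth at most $M$. The roots represent types of cluster. Types are assigned deterministically, and root $x$ has limiting frequency $\pi_x>0$. We put $\pi_x=0$ at other states.

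Each state has finitely many actions. Each nonroot state $y$ is an outcome of exactly one state–action pair $e(y)=(x,a)$. States have likelihoods $p_x:\mathbb R^m\to(0,1]$, with $p_x=1$ at the roots and
$$\sum_{y:\,e(y)=(x,a)}p_y=p_x .$$
Given $\theta$, action $a$ moves cluster $i$ from $x$ to $y$ with probability $p_y(z_i)/p_x(z_i)$, independently of all else. The move pays $r(y)$, which may be negative.

In each period the DM acts on one cluster or quits. The discount factor is $\exp(-\rho/N)$, with $\rho\ge0$. Let $V_N$ be the optimal expected discounted reward given the loadings. With $\ell_x=\log p_x$, we assume:

**(A1)** Each $\ell_x$ is twice continuously differentiable, with bounded gradient and Hessian.

**(A2)** $\nabla^2\ell_x\preceq cI$ for some $c\ge0$ with $c(1+\sqrt\alpha)^2<1$.

**(A3)** For each $j$ there is an $x$ with $\mathbb E[z_jp_x(z)]\ne0$, where $z$ is standard normal.

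Two families satisfy (A1) and (A2). In the first, a target's log-odds are a linear function of $z_i$ plus a local normal effect, with any covariance within the cluster, as in the geostatistical models of Diggle et al. (1998). Prékopa's theorem gives $c=0$, however strong the dependence. In the second, a cluster is any finite Bayesian network whose logits depend linearly on $z_i$, with sufficiently small coefficients. Different types may weight the regions differently, which gives the field a geography.

### 3.2. The One-Cluster Problem

Let $B^1,\dots,B^m$ be independent standard Brownian motions. A *level* is a vector $q\in[0,1)^m$, and inequalities between vectors are coordinatewise. Write $B_q=(B^1_{q^1},\dots,B^m_{q^m})$, and let $\gamma_v$ be the centered normal law with covariance $\operatorname{diag}(v)$.

Consider one cluster, with root drawn from $\pi$ and score $z=(B^1_1,\dots,B^m_1)$. Given state $x$ and signal $B_q=h$, the score has law
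$$P_{x,h,q}(dz)=\frac{p_x(z)\,\gamma_{1-q}(dz-h)}{Z_x(h,q)},$$
where $Z_x$ is the normalizing constant. The cluster's *leverage* on region $j$ is
$$w^j(x,h,q)=1-\frac{\operatorname{Var}_{P_{x,h,q}}(z_j)}{1-q^j}.$$
This is the share of the remaining variance that its own results remove. The same formulas define $P$, $Z$ and $w$ when some $q^j<0$.

A *plan* consists of levels $0=q_0\le q_1\le\dots\le q_K$ and a randomized policy for this cluster. In stage $k$, the policy knows its own history and the Brownian paths up to $q_k$, and may take any number of actions. We use the following notation:

- $X_k$ is the state at the end of stage $k$.
- $u_k$ and $g_k$ are the expected number of actions and the expected reward in stage $k$.
- $D_k$ is the average of $\exp(-\rho s)$ over $[s_{k-1},s_k]$, where $s_k=u_1+\dots+u_k$. It is the value at $s_k$ if $u_k=0$.

The plan's value and expected leverage are
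$$U=\sum_{k=1}^K D_kg_k,\qquad F_k(q)=\mathbb E\,w(X_k,B_q,q)\quad(q\ge q_k).$$
In particular, $F_0=0$. The plan is *feasible at* $\alpha$ if
$$\alpha F_{k-1}(q_k)\ge q_k\qquad(k=1,\dots,K).\tag{1}$$
Thus a stage may use only as much information as the earlier stages have supplied.

Let $V^*(\alpha)$ be the supremum of $U$ over feasible plans. It is nondecreasing in $\alpha$, because $F_k\ge0$ (Lemma 4.2).

### 3.3. The Main Result

In the full problem, let $h_i$ be the mean of $z_i$ given the current results of all clusters *other than* $i$. A *staged policy* is specified by rules $\varphi_1,\dots,\varphi_K$. In stage $k$, it computes every $h_i$ once and visits the clusters in uniformly random order. At cluster $i$, it repeatedly takes action $a$ with probability $\varphi_k(a\mid x_i,h_i)$, and moves on with the remaining probability. It quits after stage $K$.

**Theorem 3.1 (Asymptotic Solution).** *Assume (A1)–(A3). For almost every sequence of loadings:*

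*(i) We have*
$$V^*(\alpha-)\le\liminf_{N}\frac{V_N}{N}\le\limsup_{N}\frac{V_N}{N}\le V^*(\alpha+).$$
*Hence $V_N/N\to V^*(\alpha)$ at every continuity point of $V^*$, and so for all but countably many $\alpha$.*

*(ii) For every $\varepsilon>0$, there is a staged policy that earns at least $N(V^*(\alpha-)-\varepsilon)$ for all large $N$. Its number of stages and its rules do not depend on $N$ or on the loadings. It can be run in time polynomial in $N$, counting evaluations of the fixed functions $\nabla\ell_x$ and $\varphi_k$ as single steps.*

Return to the example of §2, and fix $\alpha'<\alpha$. Drill with probability $1/2$ in stage 1. Then $F_1(0)>0$, so some $q_2>0$ is feasible at $\alpha'$. In stage 2, drill an undrilled target if $B_{q_2}>0$. When $\chi=0$, stage 1 breaks even and stage 2 is strictly profitable. Hence $\liminf V_N/N>0$ for small $\chi>0$.

## 4. Plans for a Single Cluster

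From here on, $C$ denotes a constant that depends only on the fixed data of the model.

### 4.1. Flows

It is useful to describe plans by nonnegative measures $\sigma_{x,k}$ and $\beta_{e,k}$ on $\mathbb R^m$ satisfying
$$\sigma_{x,k}+\sum_a\beta_{(x,a),k}=\sigma_{x,k-1}*\gamma_{q_k-q_{k-1}}+\beta_{e(x),k},\qquad \sigma_{x,0}=\pi_x\delta_0 .\tag{2}$$
The term $\beta_{e(x),k}$ is absent when $x$ is a root.

**Lemma 4.1 (Flow Representation).** *Every plan has a solution of (2) with the following property. On the event $\{X_k=x\}$, the pair $(B_{q_k},z)$ has law*
$$\sigma_{x,k}(dh)\,\gamma_{1-q_k}(dz-h)\,p_x(z).$$
*On the event that $(x,a)$ is used in stage $k$, the same holds with $\beta_{(x,a),k}$ in place of $\sigma_{x,k}$.*

*Conversely, every nonnegative solution of (2) comes from a Markov plan. Its rule $\varphi_k(a\mid x,\cdot)$ is the density of $\beta_{(x,a),k}$ with respect to the right side of (2).*

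*Proof.* A state determines the outcomes that lead to it. Feed the policy the outcomes that lead to $x$. Whether it then stands at $x$ after stage $k$ depends only on the root, its own randomization and the paths up to $q_k$. Let $\sigma_{x,k}$ be the law of $B_{q_k}$ restricted to this event, and define $\beta$ in the same way.

The increment $z-B_{q_k}$ is independent of the event and of $B_{q_k}$, and the outcomes in question have probability $p_x(z)$. This gives the stated laws. Both sides of (2) count the cases in which $x$ is occupied at some time during stage $k$. The converse follows by induction on $k$ and on the depth of $x$. □

The flows determine $u_k$, $g_k$ and $F_k$ linearly. A plan may also ignore information. We can therefore raise its levels to any nondecreasing $q'_k\ge q_k$ without changing these quantities. Doing so convolves the stage-$k$ flows with $\gamma_{q'_k-q_k}$.

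### 4.2. Leverage

**Lemma 4.2 (Properties of Leverage).** *For any plan, and on levels at least $q_k$:*

*(i) $F_k\ge F_{k-1}\ge0$.*

*(ii) $F_k$ is $C$-Lipschitz, $F_k^j(q)\le C(1-q^j)$, and $F_k^j$ is nondecreasing in $q^l$ for $l\ne j$.*

*(iii) If $\alpha F_k(q)\ge q$, then $\alpha F_k$ has exactly one fixed point $q'$, and $q'\ge q$. If the hypothesis is strict in every coordinate, so is the conclusion.*

*Proof.* (i) The quantity $(1-q^j)(1-F_k^j(q))$ is the expected variance of $z_j$ given the paths up to $q$ and the history through stage $k$. It is nonincreasing in $k$, and equals $1-q^j$ when $k=0$.

(ii) Put $V=\operatorname{diag}(1-q)$ and $H=-\nabla_h^2\log Z_x$. Differentiating $Z_x$ in two ways gives, under $P_{x,h,q}$,
$$H=-\mathbb E\nabla^2\ell_x-\operatorname{Cov}(\nabla\ell_x),\qquad \operatorname{Cov}(z)=V-VHV .$$
So $H$ is bounded and $w^j=(1-q^j)H_{jj}$.

The function $Z_x$ solves $\partial_{q^l}Z_x+\frac12\partial_{h_l}^2Z_x=0$. Differentiating the corresponding equation for $\log Z_x$ twice in $h_j$ gives
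$$\bigl(\partial_{q^l}+\tfrac12\partial^2_{h_l}\bigr)(Z_xH_{jj})=Z_xH_{jl}^2 .$$
By Lemma 4.1, $F_k^j(q)=\sum_x\int Z_xw^j\,d(\sigma_{x,k}*\gamma_{q-q_k})$. Therefore
$$\partial_{q^l}F_k^j=\mathbb E\bigl[(1-q^j)H_{jl}^2-\delta_{jl}H_{jj}\bigr].\tag{3}$$
This proves (ii).

(iii) Use coordinates $t_j=-\log(1-q^j)$, and put $W=V^{1/2}HV^{1/2}$. By (3), the map $\alpha F_k(q)-q$ has Jacobian
$$\mathcal J_{jl}=\alpha\,\mathbb E\bigl[W_{jl}^2-\delta_{jl}W_{jj}\bigr]-\delta_{jl}(1-q^j).$$
Its off-diagonal entries are nonnegative. We claim that it is negative definite.

Let $\Sigma=I-W=V^{-1/2}\operatorname{Cov}(z)V^{-1/2}$. By (A2) and the Brascamp–Lieb variance inequality, $0\preceq\Sigma\preceq\Theta:=(I-cV)^{-1}$. For $G=\operatorname{diag}(\zeta)$,
$$\begin{aligned}
\operatorname{tr}(WGWG)-\operatorname{tr}(WG^2)&=\operatorname{tr}(\Sigma G\Sigma G)-\operatorname{tr}(\Sigma G^2)\\
&\le\operatorname{tr}\bigl(\Sigma(\Theta-I)G^2\bigr)\le\frac{c}{(1-c)^2}\sum_j(1-q^j)\zeta_j^2 .
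\end{aligned}$$
Assumption (A2) gives $\sqrt{\alpha c}<1-\sqrt c\le1-c$, which proves the claim.

Now suppose that $\alpha F_k(q)\ge q$ and $\alpha F_k(q')\le q'$. Let $t,t'$ be the corresponding coordinates, and $\bar{\mathcal J}$ the average Jacobian between them. With $\zeta=(t-t')_+$,
$$0\le\zeta\cdot\bar{\mathcal J}(t-t')\le\zeta\cdot\bar{\mathcal J}\zeta .$$
Hence $\zeta=0$, that is, $q\le q'$. This also gives uniqueness.

For existence, take a box with lower corner $q$ and upper corner close to $1$. By (ii), coordinate $j$ of the map is nonnegative on the lower $j$th face and negative on the upper one. The Poincaré–Miranda theorem gives a zero. Under the strict hypothesis, that coordinate is positive on the lower face, so the zero lies on no lower face. □

### 4.3. Creating Slack

Call a plan $\eta$-*feasible* if (1) holds with $\eta$ subtracted from each coordinate of the right side. Call it *strictly feasible* if, for each $k$, either $q_k=0$ or (1) is strict in every coordinate.

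**Lemma 4.3 (Scouting).** *Let $0<\alpha_1<\alpha_2$ and $\varepsilon>0$. There is an $\eta>0$ such that every plan that is $\eta$-feasible at $\alpha_1$ has value within $\varepsilon$ of a plan that is strictly feasible at $\alpha_2$.*

*Proof.* For $\eta\le1/2$, Lemma 4.2(ii) keeps all the levels a fixed distance below $1$. A *scout* takes uniformly random actions at level $0$ until it reaches a terminal state $X$.

Fix $j$, and take $x$ from (A3). Given the paths, the scout passes through $x$ with probability $c_xp_x(z)$, for some $c_x>0$. By the law of total variance, the Cauchy–Schwarz inequality and Gaussian integration by parts,
$$\begin{aligned}
(1-q^j)F^j_{\rm scout}(q)&=\mathbb E\Bigl[\mathbb E\bigl[z_j-B^j_{q^j}\mid X,B_q\bigr]^2\Bigr]\\
&\ge\bigl(c_x\,\mathbb E[p_x(z)(z_j-B^j_{q^j})]\bigr)^2=\bigl(c_x(1-q^j)\,\mathbb E[z_jp_x(z)]\bigr)^2 .
\end{aligned}$$
Thus $F^j_{\rm scout}\ge w_0>0$ at all relevant levels, for all $j$.

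Add an initial stage at level $0$. With probability $\varepsilon'$, let the cluster scout in that stage; otherwise let it follow the given plan. This changes $\sum_k|u_k|$-weighted timing and the rewards by $O(\varepsilon')$: precisely, $\sum_k(|\Delta u_k|+|\Delta g_k|)\le C\varepsilon'$, so the value changes by at most $C\varepsilon'$.

Choose $\varepsilon'$ with $C\varepsilon'<\varepsilon$ and $\alpha_2(1-\varepsilon')\ge\alpha_1$. At $\alpha_2$, the new left side of (1) is at least $q_k-\eta+\alpha_2\varepsilon'w_0$ in every original stage. Take $\eta<\alpha_2\varepsilon'w_0$. □

## 5. What a Cluster Learns from the Others

### 5.1. Definitions and Basic Estimates

Let $\Xi$ be the linear map $\theta\mapsto(z_1,\dots,z_N)$. Fix $\kappa>1+\sqrt\alpha$ with $c_0:=1-c\kappa^2>0$. The standard bound on the norm of a Gaussian matrix shows that, almost surely, $\|\Xi\|\le\kappa$ for all large $N$.

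For a system state $\mathbf x$ and a set $S$ of clusters, define
$$\mu^S_{\mathbf x}(d\theta)\propto\exp\Bigl(-\tfrac12|\theta|^2+\sum_{i\notin S}\ell_{x_i}(z_i)\Bigr)d\theta .$$
Under any policy, the posterior in state $\mathbf x$ is $\mu_{\mathbf x}=\mu_{\mathbf x}^\emptyset$. The blind man's bluff belief of cluster $i$ is $\mu_{\mathbf x}^{\{i\}}$.

Suppose that the rows of $\Xi$ outside $S$ have operator norm at most $\kappa$. Then the negative log-density of $\mu=\mu_{\mathbf x}^S$ has Hessian between $c_0I$ and $CI$. We use the following consequences (Bakry et al. 2014):
$$\operatorname{Var}_\mu f\le c_0^{-1}\mu(|\nabla f|^2),\tag{4}$$
$$\mu\bigl(\exp(f-\mu f)\bigr)\le\exp\bigl(\operatorname{Lip}(f)^2/2c_0\bigr),\tag{5}$$
$$W_2(\mu,\mu')\le c_0^{-1}\sup\bigl|\nabla\log(d\mu'/d\mu)\bigr|.\tag{6}$$
Here $W_2$ is the quadratic Wasserstein distance, and (6) combines the transportation and logarithmic Sobolev inequalities.

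Define the level of $\mu$ by
$$q^j(\mu)=1-d^{-1}\operatorname{tr}\operatorname{Cov}_\mu(\theta^j),$$
and write $q(\mathbf x)=q(\mu_{\mathbf x})$. By (4) and the Cramér–Rao inequality, $C^{-1}\le1-q^j\le C$. By (6), changing or removing the likelihoods of $n$ clusters moves $\mu$ by at most $C\sqrt n$ in $W_2$. It therefore changes the level by at most $C\sqrt{n/d}$.

### 5.2. A Normal Approximation on Every History

For laws on $\mathbb R^m$, let $\Delta$ be the $L^2(\gamma_1)$ distance between their characteristic functions. It is translation invariant and at most $W_2$, and it metrizes weak convergence. Define the *defect*
$$\operatorname{def}_i(\mu)=\Delta\bigl(\text{law of }z_i-\mu(z_i)\text{ under }\mu,\ \gamma_{1-q(\mu)}\bigr).$$
A *path* is any sequence of system states $\mathbf x(0),\mathbf x(1),\dots$ obtained from the initial state by moving one cluster at a time. A path has at most $MN$ steps, so there are $\exp(O(N\log N))$ paths.

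**Proposition 5.1 (Uniform Blind Man's Bluff).** *Almost surely, the following holds for every $\varepsilon>0$ and all large $N$. On every path, at most $\varepsilon N$ clusters $i$ have $\operatorname{def}_i(\mu^{\{i\}}_{\mathbf x(t)})>\varepsilon$ at some time $t$.*

One cluster has a large defect with probability $\exp(-\Omega(N))$, which is too large for a union bound over paths. We therefore remove many clusters at once, which makes their defects independent. We then show that a random choice of these clusters barely disturbs their defects.

*Proof.* It suffices to treat one fixed $\varepsilon$.

*Step 1: one cluster.* Let $\mu$ satisfy the Hessian bounds and not involve the loadings of cluster $i$. Let $b$ and $\tilde b$ be independent copies of $\theta-\mu(\theta)$. Let $\psi(\omega)$ be the characteristic function of $z_i-\mu(z_i)$. Averaging over the loadings of $i$ gives
$$\mathbb E_\xi\psi(\omega)=\mathbb E\exp\Bigl(-\sum_j\frac{\omega_j^2|b^j|^2}{2d}\Bigr),\qquad
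\mathbb E_\xi|\psi(\omega)|^2=\mathbb E\exp\Bigl(-\sum_j\frac{\omega_j^2|b^j-\tilde b^j|^2}{2d}\Bigr).$$
The variables $|b^j|^2$ and $|b^j-\tilde b^j|^2$ have means $d(1-q^j)$ and $2d(1-q^j)$. By (4), their variances are at most $Cd$. Hence
$$\mathbb E_\xi\Bigl|\psi(\omega)-\exp\Bigl(-\tfrac12\sum_j\omega_j^2(1-q^j)\Bigr)\Bigr|^2\le C|\omega|^2d^{-1/2},$$
and so $\mathbb E_\xi\operatorname{def}_i(\mu)\le Cd^{-1/4}$.

Since $\Delta\le W_2$, the defect is a $c_0^{-1/2}$-Lipschitz function of the loadings of $i$. Gaussian concentration gives, for large $d$,
$$\mathbb P_\xi\bigl(\operatorname{def}_i(\mu)>\varepsilon/2\bigr)\le\exp(-\varepsilon^2d/C).$$

*Step 2: many clusters.* Let $n=\lceil N^{1/5}\rceil$. A *witness* consists of a path, a set $S$ of $n$ clusters and times $(t_i)_{i\in S}$ such that:

- the rows of $\Xi$ outside $S$ have norm at most $\kappa$; and
- $\operatorname{def}_i(\mu^S_{\mathbf x(t_i)})>\varepsilon/2$ for all $i\in S$.

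Given the loadings outside $S$, these $n$ events are independent. So each candidate is a witness with probability at most $\exp(-\varepsilon^2dn/C)$. There are $\exp(O(N\log N))$ candidates. By the Borel–Cantelli lemma, almost surely there is no witness for large $N$.

*Step 3: influences.* Assume $\|\Xi\|\le\kappa$. We claim that for all $\mathbf x$, $S$ and $i\in S$,
$$\sum_{i'\notin S}\bigl|\operatorname{def}_i(\mu_{\mathbf x}^{S\cup\{i'\}})-\operatorname{def}_i(\mu_{\mathbf x}^S)\bigr|^2\le C.\tag{7}$$

Put $\mu=\mu^S_{\mathbf x}$. The density of $\mu_{\mathbf x}^{S\cup\{i'\}}$ with respect to $\mu$ is a function $\vartheta_{i'}$ proportional to $\exp(-\ell_{x_{i'}}(z_{i'}))$. By (5) and Jensen's inequality, $\mu(\vartheta_{i'}^2)\le C$. By (4), (A1) and $\|\Xi\|\le\kappa$, any real numbers $\zeta_{i'}$ satisfy
$$\operatorname{Var}_\mu\Bigl(\sum_{i'}\zeta_{i'}\vartheta_{i'}\Bigr)\le C\sum_{i'}\zeta_{i'}^2 .$$
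By duality, every square-integrable $f$ satisfies
$$\sum_{i'}\bigl|\mu_{\mathbf x}^{S\cup\{i'\}}(f)-\mu(f)\bigr|^2=\sum_{i'}|\operatorname{Cov}_\mu(f,\vartheta_{i'})|^2\le C\operatorname{Var}_\mu f .$$

Apply this to $\cos(\omega\cdot z_i)$, $\sin(\omega\cdot z_i)$ and the coordinates of $z_i$. It follows that the changes in the law of $z_i$, measured by $\Delta$, have squares summing to at most $C$. So do the changes in its mean. Each change in the level is at most $Cd^{-1/2}$. The triangle inequality now gives (7).

*Step 4: conclusion.* Suppose that some path has more than $\varepsilon N$ offending clusters, and choose an offending time $t_i$ for each. Let $S$ be a uniformly random set of $n$ offending clusters.

Condition on $i\in S$. Pass from $\mu^{\{i\}}_{\mathbf x(t_i)}$ to $\mu^S_{\mathbf x(t_i)}$ by removing the other members of $S$ in random order. Each is uniform over at least $\varepsilon N-n$ candidates. By (7), each removal changes $\operatorname{def}_i$ by at most $C(\varepsilon N-n)^{-1/2}$ in expectation. Therefore
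$$\mathbb E\sum_{i\in S}\bigl|\operatorname{def}_i(\mu^S_{\mathbf x(t_i)})-\operatorname{def}_i(\mu^{\{i\}}_{\mathbf x(t_i)})\bigr|\le\frac{Cn^2}{\sqrt{\varepsilon N-n}}\to0 .$$
For large $N$, some $S$ then gives a witness, contradicting Step 2. □

### 5.3. Laws of Large Numbers

For the rest of the paper, fix loadings for which Proposition 5.1 holds and eventually $\|\Xi\|\le\kappa$. Choose $\varepsilon_N\to0$ so slowly that the proposition applies with $\varepsilon=\varepsilon_N$. Call a cluster *regular* on a path if its defect never exceeds $\varepsilon_N$.

The posterior law of $z_i$ is its law under $\mu_{\mathbf x}^{\{i\}}$, reweighted by $p_{x_i}$. By (5), $z_i-h_i$ has uniformly bounded exponential moments under $\mu_{\mathbf x}^{\{i\}}$. The weights $b\mapsto p_x(h+b)/p_x(h)$ lie between $\exp(\pm C|b|)$ and are locally equicontinuous, uniformly in $h$. Weak convergence therefore survives the reweighting.

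So, uniformly over regular clusters and over functions $f$ with a given bound and Lipschitz constant,
$$\mu_{\mathbf x}(f(z_i))=P_{x_i,h_i,q(\mathbf x)}(f)+o(1),\tag{8}$$
$$-\operatorname{Cov}_{\mu_{\mathbf x}}\bigl(z_{ij},\partial_j\ell_{x_i}(z_i)\bigr)=w^j(x_i,h_i,q(\mathbf x))+o(1).\tag{9}$$
For (9) we also used integration by parts under $P_{x,h,q}$, which gives $w^j=-\operatorname{Cov}(z_j,\partial_j\ell_x)$.

Now consider any sequence of policies. Let $\mathcal F_t$ contain the DM's randomization and the first $t$ results, and write $q(t)=q(\mathbf x(t))$. Step $t$ uses the pair $e_t$ at cluster $i_t$ and has outcome $y_t$. Let $h^{(t)}$ be the value of $h_{i_t}$ just before this step. After the DM quits, the state stays fixed and there are no further steps.

**Lemma 5.2 (Balance and Averaging).** *Let $T\le T'$ be stopping times.*

*(i) $\mathbb E\,(q^j(T)-q^j(T'))_+\le Cd^{-1/2}$.*

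*(ii) Uniformly over states,*
$$q(\mathbf x)=\frac1d\sum_iw(x_i,h_i,q(\mathbf x))+o(1).$$

*(iii) Let the functions $f_i$ be $\mathcal F_T$-measurable, uniformly bounded and uniformly Lipschitz. With all quantities evaluated at time $T$,*
$$\frac1N\sum_i\bigl[f_i(z_i)-P_{x_i,h_i,q(T)}(f_i)\bigr]\to0\quad\text{in }L^1.$$

*(iv) Let $f$ be bounded and Lipschitz, and let $e(y)=(x,a)$. Summing over any deterministic interval of steps,*
$$\frac1N\sum_t\Bigl[\mathbf 1\{y_t=y\}f(z_{i_t})-\mathbf 1\{e_t=e(y)\}\,P_{x,h^{(t)},q(t-1)}(fp_y/p_x)\Bigr]\to0\quad\text{in }L^1.$$

*Proof.* (i) Put $Y=|\theta^j-\mathbb E[\theta^j\mid\mathcal F_T]|^2$. Given $\mathcal F_T$, it has mean $d(1-q^j(T))$ and, by (4), variance at most $Cd$. The conditional mean minimizes squared error, so $d(1-q^j(T'))\le\mathbb E[Y\mid\mathcal F_{T'}]$. The bound follows.

(ii) Integration by parts under $\mu_{\mathbf x}$ gives the exact identity
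$$d=\operatorname{tr}\operatorname{Cov}(\theta^j)-\sum_i\operatorname{Cov}\bigl(z_{ij},\partial_j\ell_{x_i}(z_i)\bigr).$$
Apply (9) to the regular clusters. Each of the $o(N)$ others contributes a bounded error.

(iii) Given $\mathcal F_T$, the sum $\sum_if_i(z_i)$ is an $O(\sqrt N)$-Lipschitz function of $\theta$. By (4), its conditional variance is $O(N)$. Now use (8).

(iv) Let $\zeta_t$ be $\mathbf 1\{y_t=y\}f(z_{i_t})$ minus its mean given $\mathcal F_{t-1}$. These are not martingale differences, because $z_{i_t}$ is never observed. However, given $\mathcal F_{t-1}$, the sum $\sum_{s<t}\zeta_s$ is an $O(\sqrt N)$-Lipschitz function of $\theta$, since each cluster is used at most $M$ times. By (4) and the Cauchy–Schwarz inequality,
$$\Bigl|\mathbb E\,\zeta_t\sum_{s<t}\zeta_s\Bigr|=O(\sqrt N).$$
Hence $\mathbb E(\sum_t\zeta_t)^2=O(N^{3/2})$.

It remains to replace the conditional means by the stated expression. The function $fp_y/p_x$ is bounded and Lipschitz, so (8) applies at every step that uses a regular cluster. There are at most $M\varepsilon_NN$ other steps. □

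## 6. Bounds, Policies, and Prices

### 6.1. An Upper Bound on the Value of Any Policy

**Proposition 6.1 (Upper Bound).** $\limsup_N V_N/N\le V^*(\alpha+)$.

The idea is to read a solution of (2) from an arbitrary policy, by removing the normal noise from the distribution of the scores.

*Proof.* Take optimal policies along a subsequence that attains the limit superior. Fix $\eta>0$. Put $t_k=\lfloor k\eta N\rfloor$ for $0\le k\le K=\lceil M/\eta\rceil+1$. For each $k$, record:

- the level $q(t_k)$;
- the empirical law of $(x_i,h_i)$ at time $t_k$;
- the measure with mass $1/N$ at $(e_t,h^{(t)},q(t-1))$ for each step $t\in(t_{k-1},t_k]$.

By (6), each $h_i$ is within $C$ of the posterior mean of $z_i$. Also $\mathbb E\sum_i|z_i|^2\le CN$, and each cluster is used at most $M$ times. The expected second moments of these random measures are therefore bounded, so the recorded objects are tight. Pass to a joint limit in distribution, denoted $(q_k,\Lambda_k,\Gamma_k)_k$.

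By Lemma 5.2(i) and the bound on changes in level from §5.1, almost surely
$$0=q_0\le q_1\le\dots\le q_K<1,\qquad |q_k-q_{k-1}|\le C\sqrt\eta,$$
and $\Gamma_k$ is supported on $\{q\le q_k\}$. Define
$$\sigma_{x,k}(dh)=\frac{\Lambda_k(x,dh)}{Z_x(h,q_k)},\qquad
\beta_{(x,a),k}=\int\frac{\delta_h*\gamma_{q_k-q}}{Z_x(h,q)}\,\Gamma_k((x,a),dh,dq).$$

Fix a state $x$ and a bounded Lipschitz $f$. Sum $f(z_i)$ over the clusters that are at $x$ at time $t_k$ or that left $x$ during $(t_{k-1},t_k]$. These are exactly the clusters that were at $x$ at time $t_{k-1}$ or that entered it during the interval. Apply Lemma 5.2(iii) and (iv) to these two descriptions of the sum, and pass to the limit. Almost surely,
$$\int fp_x\,d\Bigl[\Bigl(\sigma_{x,k}+\sum_a\beta_{(x,a),k}\Bigr)*\gamma_{1-q_k}\Bigr]
=\int fp_x\,d\Bigl[\bigl(\sigma_{x,k-1}*\gamma_{q_k-q_{k-1}}+\beta_{e(x),k}\bigr)*\gamma_{1-q_k}\Bigr].$$

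This holds simultaneously for a countable determining family of $f$. Since $p_x>0$, the two bracketed measures agree. Induction on $k$ and on depth shows that they are finite. The Fourier transform of $\gamma_{1-q_k}$ has no zeros, so we may cancel it, and we obtain (2). By Lemma 4.1, almost every realization of the limit defines a plan.

In this plan, $(X_k,B_{q_k})$ has law $\Lambda_k$. Lemma 5.2(ii) thus gives $\alpha F_k(q_k)=q_k$. By Lemma 4.2(ii),
$$\alpha F_{k-1}(q_k)\ge q_{k-1}-C\sqrt\eta\ge q_k-C\sqrt\eta .$$
So the plan is $C\sqrt\eta$-feasible at $\alpha$.

Its $u_k$ is the mass of $\Gamma_k$. Hence $u_k\le\eta$, and $s_{k-1}=(k-1)\eta$ whenever $u_k>0$. By Lemma 5.2(iv) with $f=1$, its $g_k$ is the limit of the reward in the $k$th interval divided by $N$. The discount factor varies by at most $C\eta$ within an interval. Therefore
$$\limsup_N V_N/N\le\mathbb E\,U+C\eta .$$

Given $\alpha_2>\alpha$ and $\varepsilon>0$, Lemma 4.3 shows that $U\le V^*(\alpha_2)+\varepsilon$ almost surely once $\eta$ is small. Let $\eta\to0$, then $\varepsilon\to0$, then $\alpha_2\downarrow\alpha$. □

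### 6.2. An Asymptotically Optimal Policy

**Proposition 6.2 (Implementing a Plan).** *For every plan that is strictly feasible at $\alpha$, there is a staged policy whose expected discounted reward, divided by $N$, converges to the plan's value $U$.*

*Proof.* We first raise the levels until (1) binds. Let $q'_1=q_1=0$, and let $q'_{k+1}$ be the fixed point of $\alpha F_k$. By Lemma 4.2(iii), it exists and is at least $q_{k+1}$. Also
$$\alpha F_k(q'_k)\ge\alpha F_{k-1}(q'_k)=q'_k,$$
so $q'_{k+1}\ge q'_k$.

Use the Markov rules of Lemma 4.1 at these raised levels. If $q_k=0$, the stage-$k$ flows are all multiples of $\gamma_{q'_k}$, so we may take $\varphi_k$ constant in $h$. Otherwise $q'_k>q_k$ in every coordinate. Each nonzero flow then has a positive continuous density. In both cases $\varphi_k$ is continuous. We now drop the primes.

We show by induction that, at the start of stage $k$ of the staged policy, the following converge in probability:

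- the level, to $q_k$;
- the empirical law of $(x_i,h_i,z_i)$, to the law of $(X_{k-1},B_{q_k},z)$.

For $k=1$, this follows from Lemma 5.2(iii).

Given $\theta$ and the history before stage $k$, the clusters behave independently during the stage. The law of cluster $i$'s behavior is a continuous function of $(x_i,h_i,z_i)$, and it is the same function as in the plan. Because the order is random, the first $\lfloor sN\rfloor$ clusters use $su_kN+o(N)$ periods and earn $sg_kN+o(N)$, in probability, for each $s\in[0,1]$. The discounted reward of the stage is therefore $D_kg_kN+o(N)$. At the end of the stage, the empirical law of $(x_i,z_i)$ converges to that of $(X_k,z)$.

For $k<K$, let $(q,\Lambda)$ be any limit in distribution of the level and the empirical law of $(x_i,h_i)$ at that time, with the $h_i$ recomputed. By Lemma 5.2(i), $q\ge q_k$. By Lemma 5.2(iii) and Lemma 4.1,
$$\frac{\Lambda(x,\cdot)}{Z_x(\cdot,q)}*\gamma_{1-q}=\sigma_{x,k}*\gamma_{1-q_k}.$$
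Cancelling $\gamma_{1-q}$ shows that $\Lambda$ is the law of $(X_k,B_q)$. Lemma 5.2(ii) now gives $q=\alpha F_k(q)$, so $q=q_{k+1}$ by uniqueness. Finally, apply Lemma 5.2(iii) to test functions of the form $f(x_i,h_i,\cdot)$. This completes the induction.

The reward divided by $N$ is bounded, so its expectation converges to $U$. □

*Proof of Theorem 3.1.* Choose $\alpha_1<\alpha$ and a plan feasible at $\alpha_1$ whose value is close to $V^*(\alpha-)$. Lemma 4.3 makes it strictly feasible at $\alpha$ with an arbitrarily small loss, and Proposition 6.2 implements it. Together with Proposition 6.1, this proves (i) and the performance claim in (ii).

The rules are continuous, so the proof of Proposition 6.2 still applies if the policy uses estimates of the $h_i$ with mean square error $o(1)$. Each $h_i$ is a mean under a strongly log-concave density with bounded condition number. The Langevin algorithm samples such a density to any inverse-polynomial $W_2$ accuracy in polynomial time (Durmus and Moulines 2019). Averaging independent samples gives the estimates. □

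### 6.3. Information Prices and Multiple Rigs

Fix levels $0=q_1\le\dots\le q_K$ and drilling rates $u_k\ge0$, which determine the $D_k$. Charge a rent $\tau_k\in\mathbb R$ for each action in stage $k$, and let $\lambda_k\in\mathbb R_+^m$ be the price of information in that stage. The cluster then solves
$$J_k(x,h)=\max\Bigl\{J_k^{\rm wait}(x,h),\ \max_a\Bigl[-\tau_k+\sum_{y:\,e(y)=(x,a)}\frac{Z_y(h,q_k)}{Z_x(h,q_k)}\bigl(D_kr(y)+J_k(y,h)\bigr)\Bigr]\Bigr\}.$$
Here $J_K^{\rm wait}=0$, and for $k<K$,
$$J_k^{\rm wait}(x,h)=\mathbb E\bigl[\alpha\lambda_{k+1}\cdot w(x,B_{q_{k+1}},q_{k+1})+J_{k+1}(x,B_{q_{k+1}})\ \big|\ X_k=x,\ B_{q_k}=h\bigr].$$

**Proposition 6.3 (Dual Form).** *Under (A1)–(A3), at every continuity point of $V^*$,*
$$\lim_N\frac{V_N}{N}=\sup_{K,\,q,\,u}\ \inf_{\tau,\ \lambda\ge0}\Bigl\{\sum_x\pi_xJ_1(x,0)+\sum_{k=1}^K\tau_ku_k-\sum_{k=2}^K\lambda_k\cdot q_k\Bigr\}.$$

The cluster pays $\lambda_k\cdot q_k$ for the signal it receives and is paid for the leverage it supplies. In this model, then, suitable charges for information make a relaxation with the original clusters asymptotically exact.

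*Proof.* Hold $q$, $u$ and the weights $D_k$ fixed. To each plan with these levels, associate the vector consisting of $\sum_kD_kg_k$, its drilling rates and its leverages $F_{k-1}(q_k)$. By Lemma 4.1, these vectors form a bounded convex set.

By backward induction, the expression in braces is the supremum over this set of the Lagrangian for (1) and the rate constraints. By the minimax theorem, its infimum is the largest first coordinate among points in the closure that satisfy the constraints. It is $-\infty$ if there are none.

Every feasible plan gives such a point for its own $q$ and $u$. So the right side is at least $V^*(\alpha)$. Conversely, every such point is a limit of $\eta$-feasible plans, with $\eta\to0$, whose values converge to its first coordinate. By Lemma 4.3, the right side is at most $V^*(\alpha+)$. □

**Corollary 6.4 (Several Rigs).** *Suppose that the DM may act on up to $R=o(N)$ distinct clusters per period, with discount factor $\exp(-\rho R/N)$ per period. Then Theorem 3.1 holds with the same $V^*$.*

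*Proof.* Perform each period's actions one after another, idling in place of any unused rig. This gives a one-rig policy whose value differs by $O(R)$. Idling never helps with one rig, since continuation values are nonnegative. This proves the upper bound.

For the lower bound, assign the clusters of each stage to rigs, in their random order, as the rigs become free. At most $M$ periods are lost per stage, so the value changes by $O(KR)=o(N)$. □

## 7. Conclusions

Dependence that no small cluster can capture may still be tractable. In the model studied here, the rest of the field acts on each cluster as a Brownian signal, and the cluster repays the field through its leverage. Accounting for both sides of this exchange determines the limiting value and gives policies that approach it.

Several questions remain open:

- We have not ruled out jumps in $V^*$. At a jump, Theorem 3.1 only brackets the value.
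- The proof uses independent normal loadings. It would be useful to have a checkable condition on a given loading matrix that implies Proposition 5.1.
- Without (A2), the balance equation may have several solutions, and we do not know the limiting value.
- We give no rate of convergence, and no efficient method for the outer optimization over levels and drilling rates in Proposition 6.3.
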